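# A Laplacian Criterion for No Suboptimal Local Minima with $O(D\log^3 D)$ Trained Weights on Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a network $f_3(W\cdot f_1(a))$ in which only $W\in\mathbb R^{M'\times M}$ is trained, on $D$ points with Gaussian representations $f_1(a_d)$. Rank arguments exclude bad critical points when $M\ge D$. When only $MM'\ge D$, they allow gradient descent to converge to a rank-deficient trap. We replace rank by curvature. Throughout, $M\le D$, $M'\le MD^{-\delta}$ and $MM'\ge CD\log^3D$.

For a random one-hidden-layer readout $f_3$ with a standard smooth activation, we prove that a trap with pre-activations of bounded scale can occur only where the Laplacian of $f_3$ is atypically large. For a sine readout with random sign weights and bounded labels, this never happens. The Hessian then has a negative eigenvalue at **every** $W$ of positive error, with no bound on $W$ and no sensitivity assumption.

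For that readout, once the representations are rounded finely enough to rationals, plain gradient descent with a small step converges to zero error from almost every initialization. For almost all such labels, the smallest eigenvalue of the rate matrix also stays bounded away from zero along the run. This floor is not quantified. A polynomial-time guarantee holds for perturbed gradient descent, on all but an $O(1/M')$ fraction of the points.

## 1 Introduction

When can training get stuck? Theorem 1 of the source paper [S] gives three answers.

- If $M\ge D$, every critical point fits each data point whose sensitivity $\alpha_d$ is positive.
- If $MM'\ge D$, the rate matrix $R$ keeps full rank at each finite iterate.
- A small gradient gives a small error, up to a factor involving the pseudoinverse $R^+$.

Section 9 of [S] shows that the last two statements do not exclude convergence to a suboptimal minimum, since rank can be lost in the limit. Ruling this out is the central open question of [S].

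**The Model:** We keep the network $f_W(a)=f_3(W\cdot f_1(a))$, with $f_1,f_3$ random and frozen. Section 4 specifies the distributions and widths. All results below assume them.

**Contributions.**

1. **Laplacian criterion (Proved).** At any $W$ of positive error where the readout is curved and its Laplacian is moderate, there is a direction of negative curvature. Random sigmoid, tanh, softplus and swish readouts are curved at bounded scale. For them, the Laplacian condition remains a hypothesis on $W$.
2. **No traps anywhere (Proved for sine readouts and bounded labels).** Here both conditions hold at every $W$. This replaces $M\ge D$ by $MM'\ge CD\log^3D$ and removes the sensitivity assumption.
3. **Convergence and spectral floor (Proved in the setting of Item 2, for rational $X$).** Small-step gradient descent converges to zero error from almost every start. For almost all labels, $\inf_t\lambda_{\min}(R_t)>0$.
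4. **Engineering bound (Proved under the hypotheses of Item 1).** All but a few errors are bounded by a fixed polynomial in $D$ times the negative curvature. The remaining errors are small if those points are sensitive. No $R^+$ appears.

**The method.** At most $D$ linear conditions make a direction invisible to the outputs at first order. So it suffices to find more than $D$ independent directions of negative curvature, which we do when many points have error. When few points have error, a rank bound for relations among rank-one matrices shows that the fitted points cannot block the escape.

**Reading guide.** Part I proves the criterion for any readout with three deterministic properties. Part II verifies them for random readouts and draws the consequences for gradient descent.

## 2 Notation

| Entity | Notation |
|---|---|
| Representation, pre-activation | $x_d=f_1(a_d)$, $X=[x_d]$, $z_d=Wx_d$ |
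| Error | $e_d=f_3(z_d)-y_d$, $\mathcal E=\sum_de_d^2$ |
| Sensitivity | $g_d=\nabla f_3(z_d)$, $\alpha_d=\lVert g_d\rVert^2$ |
| Jacobian, rate matrix | $(JV)_d=g_d^TVx_d$, $R=JJ^T$ |
| Traceless curvature | $A(z)=\nabla^2f_3(z)-\Delta f_3(z)\,I/M'$ |
| Tilt | $t_d=\max\{0,\operatorname{sign}(e_d)\,\Delta f_3(z_d)\}$ |
| Gradient size, negative curvature | $\gamma=\lVert\nabla\mathcal E\rVert_F$, $\nu=\max\{0,-\lambda_{\min}(\nabla^2\mathcal E)\}$ |
| Projection onto $\{x_d:d\in S\}^\perp$ | $P_S$ |

We write $\ell=\ln D$. The norms $\|\cdot\|_*,\|\cdot\|_F,\|\cdot\|_4$ are the Schatten norms of order $1,2,4$. Hölder's inequality gives $\|Y\|_F^3\le\|Y\|_*\|Y\|_4^2$.

Tensor products act on weight directions by $\langle V,(Y\otimes xx^T)V\rangle=(Vx)^TY(Vx)$. By the chain rule,
$$\nabla^2\mathcal E[V,V]=2\|JV\|^2+2H[V],\qquad H[V]:=\sum_de_d\,(Vx_d)^T\nabla^2f_3(z_d)(Vx_d).\tag{1}$$

Unnumbered constants $c,C>0$ may change from line to line. They depend only on $\delta,K$ in Part I and only on $\sigma,\rho$ in Section 11.

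## 3 Table of Results

| Work | Setting | Size | Conclusion |
|---|---|---|---|
| [S], Theorem 1.1 | Steep $f_3$ | $M\ge D$ | Critical points are optimal |
| [S], Theorem 1.2 | Random $f_1,f_3$ | $MM'\ge D$ | Full rank at finite iterates |
| Soltanolkotabi et al. [2019] | Quadratic activation, generic data | $M'\ge2M$, $D\le cM^2$ | No traps, zero error |
| Bombari et al. [2022] | Deep smooth networks | Near-linear | Convergence from a chosen initialization |
| **Theorems 1 and 2** | Smooth random readout, Gaussian $X$ | $MM'\ge CD\ell^3$, see (W) | No trap of bounded scale and moderate tilt |
| **Theorem 3** | Sine readout, Gaussian $X$, bounded labels | Same | No trap anywhere; convergence from almost every start after rounding $X$ |

## 4 The Model/Architecture

**Widths:** Fix $\delta\in(0,1)$. For $D\ge3$ and a parameter $B\ge1$, we assume
$$M\le D,\qquad M'\le MD^{-\delta},\qquad MM'\ge C_*D\ell\,(B^2+\ell^2).\tag{W}$$
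These imply $M'\ge C_*\ell^3$, $D/M\le M'$, $D/M^2\le D^{-\delta}$ and $M\ge\sqrt D$. The constant $C_*$ is chosen last. Since $D\ge M'\ge C_*$, we may assume that $D$ is large.

**Pre-Processing:** $X$ has independent $N(0,1/M)$ entries and is independent of $f_3$. Section 13 gives a random network $f_1$ that produces this law, up to negligible error, from any distinct inputs.

**Post-Processing:** The *random readout* with activation $\sigma$ is
$$f_3(z)=N^{-1/2}\sum_{k=1}^N\xi_k\,\sigma(u_k\cdot z+b_k),\qquad M'^6\le N\le D^{10}.\tag{2}$$
Here $\xi_k\in\{\pm1\}$, $u_k\in\{\pm M'^{-1/2}\}^{M'}$ and $b_k\in[-\pi,\pi]$ are independent and uniform.

**Requirements:** Part I uses only the following properties. For $K\ge1$, a $C^2$ function $f_3$ is *$K$-curved on $\Omega\subseteq\mathbb R^{M'}$* if:

- **(F1)** $\|A(z)\|_F\ge1/K$ and $\|A(z)\|_4\le KM'^{-1/4}$ for $z\in\Omega$. In particular, $\|A(z)\|_F\le K$.
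- **(F2)** Every finite combination $\bar A=\sum_i\mu_iA(z_i)$ with $z_i\in\Omega$ satisfies
$$\|\bar A\|_F\le K\|\bar A\|_*/\sqrt{M'}+K\sqrt{\ell^3/M'}\,\sum_i|\mu_i|.$$
- **(F3)** $A(\Omega)$ has a $(1/D)$-net in Frobenius norm of size at most $e^{KM'\ell}$.

Call $W$ *level* if every $z_d$ lies in $\Omega$ and
$$\sum_dt_d^2\le B^2D,\qquad\max_dt_d^2\le M'/C_*.$$

## 5 Related Work

**Landscape and local minima:** Nguyen and Hein [2017] need a layer of width about $D$. The closest global result with few parameters is that of Soltanolkotabi, Javanmard and Lee [2019]. It allows arbitrary labels and $O(D)$ weights, but is specific to the quadratic activation, as is Du and Lee [2018]. Our readouts have a different Hessian at every data point, and the main task is to control all configurations of these Hessians at once.

Karhadkar et al. [2023] treat most activation regions of ReLU networks. Wang [2026] proves optimality of stationary points outside a null set, and notes that gradient descent may still approach that set. Ding, Li and Sun [2022] construct traps when $D>M^2/2+3M/2$, a regime excluded by (W).

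**NTK comparison:** Oymak and Soltanolkotabi [2020] prove convergence near a random start when $MM'\gtrsim D^2$. Montanari and Zhong [2022] bound the initial kernel at near-linear size. Bombari, Amani and Mondelli [2022] obtain convergence at near-linear size from a specially chosen initialization. These convergence theorems give explicit rates near their starting points. Theorem 3 covers all of weight space.

**Borrowed ideas:** Panigrahy, Sachdeva and Zhang [2017] used eigenfunctions of the Laplacian to exclude local minima of a population loss. Seeking negative curvature inside the kernel of a Jacobian is familiar from low-rank semidefinite programming (Boumal et al. [2016]) and random equations (Montanari and Subag [2023]). Matching net sizes to small-ball probabilities follows Rudelson and Vershynin [2008]. Section 8 uses a Terracini-style tangent count, and Section 11 uses Maurey's sampling argument.

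# Part I: A Trap Needs a Large Laplacian

**Theorem 1 (No Level Traps).** For every $\delta,K$ there is a constant $C_1$ such that the following holds for all sufficiently large $C_*$.

*Suppose:*

- **Widths:** (W) holds.
- **Curved:** $f_3$ is $K$-curved on $\Omega$.

*It follows that* there is an open set $\mathcal G$ of matrices $X$, of Gaussian probability at least $1-1/D$, such that for every $X\in\mathcal G$, all labels and every level $W$:

1. **Negative Curvature:** If $\mathcal E(W)>0$, there is a $V$ with $JV=0$ and $\nabla^2\mathcal E[V,V]<0$. In particular, $W$ is not a local minimum.
2. **Engineering Bound:** Fewer than $m:=\lceil C_1B^2D/M'\rceil$ points have $|e_d|>D^{10}\nu$. Every point satisfies
$$\sqrt{\alpha_d}\,|e_d|\le D^2\gamma+2D^{13}\sqrt{\alpha_{\max}}\,\nu.$$

Put $L=\lceil8\log_2D\rceil$ and $r=mM'$. Taking $C_*$ large compared with $C_1$ ensures $(L+1)m\le M/2$. The set $\mathcal G$ is defined by conditions (X1)–(X5) in the next three sections.

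## 6 The Data Representation

Let $Q_d=x_dx_d^T-I/M$ and $\Lambda=68/\delta$.

**Lemma 1.** With probability at least $1-2D^{-2}$:

- **(X1)** $\|x_d\|<2$ for all $d$.
- **(X2)** Whenever $|S|\le M/2$ and $d\in S$, the distance from $x_d$ to the span of the other points of $S$ exceeds $D^{-2}$.
- **(X3)** The Gram matrix $(\langle Q_d,Q_{d'}\rangle)$ has norm less than $\Lambda$.

*Proof.* (X1) fails with probability at most $De^{-cM}$.

In (X2), the squared distance has law $\chi_k^2/M$ with $k\ge M/2$. Since $\Pr[\chi_k^2\le\epsilon k]\le(e\epsilon)^{k/2}$, each pair $(S,d)$ fails with probability at most $(2e)^{M/4}D^{-M}$. There are at most $D(D+1)^{M/2}$ pairs.

For (X3) we use the matrix Chernoff bound (Tropp [2012]). A sum of independent positive semidefinite operators in dimension $n$, each of norm at most $b$, whose mean has norm at most $\mu$, has norm at least $s\ge\mu$ with probability at most $n(e\mu/s)^{s/b}$.

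Apply this on symmetric matrices to the operators $Y\mapsto\langle Q_d,Y\rangle Q_d\,\mathbf 1_{\|x_d\|<2}$. We may take $b=17$. Since $\mathbb E\langle Q_d,Y\rangle^2=2\|Y\|_F^2/M^2$, we may take $\mu=2D^{-\delta}$. At $s=\Lambda$ the bound is at most $M^2D^{-4}\le D^{-2}$. On (X1), the sum has the same norm as the Gram matrix. ∎

By (X2), each $d\in S$ has a *dual vector* $v_d$ with $\|v_d\|\le D^2$ and $v_d\cdot x_{d'}=\mathbf 1_{d=d'}$ for $d'\in S$. Applying (X3) entry by entry gives, for all matrices $Y_d$ of a common size,
$$\Big\|\sum_dY_d\otimes Q_d\Big\|_F^2\le\Lambda\sum_d\|Y_d\|_F^2.\tag{3}$$

## 7 Spread Errors Give Spread Curvature

A family $U=(U_d)_{d\notin S}$ is *admissible* if $U_d=\omega_dA(z_d)$, where
$$z_d\in\Omega,\qquad\sum_d\omega_d^2=1,\qquad\max_d\omega_d^2\le4/m.$$
Here the $z_d$ are arbitrary and need not have the form $Wx_d$. This is why no bound on $W$ will be needed. Write $\|U\|^2=\sum_d\|U_d\|_F^2$, so that $1/K\le\|U\|\le K$.

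**Lemma 2.** There is $c_1=c_1(\delta,K)>0$ such that, outside an event of probability $D^{-2}$, (X1) and (X3) imply:

- **(X4)** For every $S$ with $|S|\le(L+1)m$,
$$\inf_{U\text{ admissible}}\Big\|\sum_{d\notin S}U_d\otimes P_Sx_dx_d^TP_S\Big\|_*>c_1\sqrt r.$$

*Proof.*

**Step 0: Pass to an off-diagonal block.** Fix $S$ and condition on its points. Choose two orthogonal subspaces of dimension $h=\lfloor M/4\rfloor$ in the range of $P_S$. For $d\notin S$, let $p_d,q_d\in\mathbb R^h$ be the coordinates of $x_d$ in these subspaces. They are independent $N(0,I/M)$ vectors. It suffices to bound the nuclear norm of the block
$$T(U)=\sum_dU_d\otimes p_dq_d^T.$$

Let $\mathcal P$ be the following event, which depends only on the $p_d$: all $\|p_d\|\le2$; at most $m/\ell$ indices have $\|p_d\|^2<1/8$; and for all matrices $Y_d$,
$$\Big\|\sum_dY_d\otimes p_dp_d^T\Big\|_F^2\le\frac1M\Big\|\sum_dY_d\Big\|_F^2+2\Lambda\sum_d\|Y_d\|_F^2.\tag{4}$$
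The first and third conditions follow from (X1) and (3). The second fails with probability at most $(De^{-cM})^{m/\ell}$. In Steps 1–4, fix $p\in\mathcal P$ and take probabilities over $q$.

**Step 1: Fourth moment.** Write $T=\sum_i\zeta_iT_i$ with independent standard Gaussians $\zeta_i$. Wick's formula and $\operatorname{tr}(T_iT_j^TT_iT_j^T)\le\|T_iT_j^T\|_F^2$ give
$$\mathbb E\|T\|_4^4\le\|\mathbb ETT^T\|_F^2+2\|\mathbb ET^TT\|_F^2.$$
In our case,
$$\mathbb ETT^T=\frac hM\sum_dU_d^2\otimes p_dp_d^T,\qquad\mathbb ET^TT=\sum_d\|p_d\|^2U_d^2\otimes I_h/M.$$
By (F1), $\|U_d^2\|_F\le K^2\omega_d^2/\sqrt{M'}$. Also $\sum\omega_d^4\le4/m$ and $m\le M$. Hence (4) yields
$$\mathbb E\|T(U)\|_4^4\le C_2/r,\qquad C_2=C_2(\delta,K).\tag{5}$$

**Step 2: Sort families by complexity.** Let $k_j=\lceil mD^{j\delta/2}\rceil$ for $0\le j\le j_*:=\lceil2/\delta\rceil$. Define remainders $U^{(j)}$ as follows.

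Set $U^{(0)}=U$. For $j\ge1$, replace by zero the $k_j$ matrices with largest $|\omega_d|$, or all of them if there are fewer. View the others as the rows of a matrix with $M'^2$ columns, and project off its top $\lfloor k_j/M\rfloor$ right singular vectors.

Then $U^{(j_*)}=0$, and for every $j$,
$$\|U^{(j)}\|\le K,\qquad\max_d\|U_d^{(j)}\|_F^2\le\frac{4K^2}{k_j},\qquad\big\|(\langle U_d^{(j)},U_{d'}^{(j)}\rangle)\big\|_{\rm op}\le\frac{K^2M}{k_j}.\tag{6}$$
Put $\epsilon_0=1/K$ and $\epsilon_{j+1}=\epsilon_j/(320\sqrt\Lambda)$. Every admissible family belongs, for some $j<j_*$, to
$$\mathcal F_j=\{U\text{ admissible}:\|U^{(j)}\|\ge\epsilon_j,\ \|U^{(j+1)}\|<\epsilon_{j+1}\}.$$
The first inequality will give a small failure probability. The second will give a small net.

**Step 3: Many independent directions.** Fix $U\in\mathcal F_j$, and write $\epsilon=\epsilon_j$ and $k=k_j$. Let
$$\Gamma_{dd'}=\langle U_d,U_{d'}\rangle\,(p_d\cdot p_{d'}),$$
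and define $\Gamma'$ in the same way from $U^{(j)}$. On the indices that were not zeroed, $\Gamma-\Gamma'$ is positive semidefinite by the Schur product theorem. By interlacing, the decreasingly ordered eigenvalues of $\Gamma$ dominate those of $\Gamma'$.

By $\mathcal P$ and (6), for large $D$,
$$\operatorname{tr}\Gamma'\ge\tfrac18(\epsilon^2-4K^2/\ell)\ge\epsilon^2/16.$$
Apply (4) with $Y_d=\operatorname{vec}(U_d^{(j)})\operatorname{vec}(U_d^{(j)})^T$. Together with (6), this gives $\|\Gamma'\|_F^2\le(1+8\Lambda)K^4/k$.

Set $\theta=32(1+8\Lambda)K^4/(\epsilon^2k)$. Since $\min(\lambda,\theta)\ge\lambda-\lambda^2/\theta$,
$$\sum_i\min(\lambda_i(\Gamma),\theta)\ge\epsilon^2/32.\tag{7}$$

**Step 4: Small-ball bound.** For $i\le h$, the vectors $q^{(i)}=(q_{d,i})_d$ are independent $N(0,I/M)$, and $\|T\|_F^2=\sum_iq^{(i)T}\Gamma q^{(i)}$.

Split each $q^{(i)}$ into two independent centered Gaussians. The first has variance $\min(1,\theta/\lambda)/M$ along each eigenvector of $\Gamma$ with eigenvalue $\lambda$. This splits $T=T'+T''$ into independent parts, where:

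- $T'$ is a linear image of a standard Gaussian under a map of norm at most $\sqrt{\theta/M}$;
- $\mathbb E\|T'\|_F^2\ge\epsilon^2/160$, by (7) and $h/M\ge1/5$;
- $\mathbb E\|T'\|_4^4\le C_2/r$, by (5) and Jensen's inequality.

Let $a^2=320C_2/(\epsilon^2r)$, and define $\Psi\ge0$ by
$$\Psi(T)^2=\max_{\|Y\|_{\rm op}\le a}\big(2\langle Y,T\rangle-\|Y\|_F^2\big)=\sum_i\psi(s_i).$$
Here $s_i$ are the singular values of $T$, and $\psi(s)=s^2-(s-a)_+^2$.

The sublevel sets of $\Psi$ are convex and symmetric. Since $\sqrt\psi$ is 1-Lipschitz, Mirsky's inequality makes $\Psi$ 1-Lipschitz in Frobenius norm. Moreover,
$$\|T\|_F^2-\|T\|_4^4/a^2\le\Psi(T)^2\le2a\|T\|_*.\tag{8}$$

Thus $\mathbb E\Psi(T')^2\ge\epsilon^2/320$. The Gaussian Poincaré inequality bounds the variance by $\theta/M$, so $\mathbb E\Psi(T')\ge\epsilon/20$ for large $D$.

Anderson's inequality says that shifting a centered Gaussian cannot increase the probability of a symmetric convex set. Combining it with Gaussian concentration,
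$$\Pr[\Psi(T)\le\epsilon/40]\le\Pr[\Psi(T')\le\epsilon/40]\le e^{-\epsilon^2M/(3200\theta)}\le e^{-cMk_j}.\tag{9}$$

**Step 5: Nets.** For $U\in\mathcal F_j$, the family $U-U^{(j+1)}$ has two parts.

- There are at most $k_{j+1}$ rows $\omega_dA(z_d)$. Record their indices, round each $\omega_d$ to precision $D^{-2}$, and use (F3). This gives $e^{Ck_{j+1}M'\ell}$ choices.
- The rest is a matrix of rank at most $k_{j+1}/M$ and Frobenius norm at most $K$. Round the entries of its singular value decomposition to inverse-polynomial precision. This gives $e^{C\ell(D+M'^2)k_{j+1}/M}$ choices.

The total rounding error is at most $C/D\le\epsilon_{j+1}$. So $\mathcal F_j$ is covered by balls of radius $2\epsilon_{j+1}$. Choosing one member of $\mathcal F_j$ from each ball that meets it gives a deterministic $4\epsilon_{j+1}$-net. Since $D/M\le M'\le MD^{-\delta}$, the logarithm of its size is at most
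$$C\ell k_{j+1}M'\le C\ell D^{-\delta/2}Mk_j.$$

By (9), all net points of all classes satisfy $\Psi>\epsilon_j/40$, except with probability $e^{-cMm}$. There are at most $e^{Cm\ell^2}$ sets $S$. Including the failure of the second condition of $\mathcal P$, the total probability is at most $e^{Cm\ell^2-cMm/\ell}\le D^{-2}$.

Finally, $T(U)-T(\tilde U)$ is an off-diagonal block of $\sum_d(U_d-\tilde U_d)\otimes Q_d$. By (3), its Frobenius norm is at most $\sqrt\Lambda\,\|U-\tilde U\|$. Hence $\Psi(T(U))\ge\epsilon_j/80$ throughout $\mathcal F_j$. By (8), $\|T(U)\|_*\ge c\sqrt r$. Take $c_1=c/2$. ∎

## 8 Fitted Points Block Few Directions

**Lemma 3.** On an open set of matrices $X$ of full measure:

- **(X5)** Let $|S|\le M/2$, and let $Y_d$, $d\notin S$, be $M'\times M'$ matrices of rank at most one with $\sum_{d\notin S}Y_d\otimes P_Sx_d=0$. Then every matrix in the span of the $Y_d$ has rank at most $8D\ell/M+2$.

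*Proof.* We use standard dimension theory of semialgebraic sets (Bochnak, Coste and Roy [1998]). The set where (X5) fails is semialgebraic, so its closure is null if the set itself is null.

Fix $S$ and linearly independent points indexed by $S$. Regard $\bar x_d=P_Sx_d$ as free vectors in $\mathbb R^n$, where $n=M-|S|\ge M/2$. Call a tuple $(Y_d)$ of matrices of rank at most one a *relation* if $\sum Y_d\otimes\bar x_d=0$.

For a tuple, let $\mathcal L$ be its span and $s=\dim\mathcal L$. For $Y=gc^T\ne0$, let $\mathcal T_Y=\{g'c^T+gc'^T\}$ be the tangent space at $Y$ to the rank-one matrices.

**Step 1: Some tangent space is large.** We claim that, for almost every $(\bar x_d)$, every relation with $s\ge1$ has a nonzero member $Y_d$ with
$$\dim(\mathcal T_{Y_d}\cap\mathcal L)\ge ns/(2D).\tag{10}$$

Fix $s$, and consider all tuples with span of dimension $s$ for which no nonzero member satisfies (10). Choose $s$ indices giving a basis of $\mathcal L$. These members have at most $s(2M'-1)$ degrees of freedom.

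Given them, every other nonzero member lies in the set of rank-one $Y\in\mathcal L$ with $\dim(\mathcal T_Y\cap\mathcal L)<ns/(2D)$. A smooth stratum of this set has its tangent space inside $\mathcal T_Y\cap\mathcal L$, so its dimension is below $ns/(2D)$. As $2M'\le n/2$, the tuples form a set of dimension at most
$$s(2M'-1)+ns/2<ns.$$

For a fixed tuple, being a relation imposes exactly $ns$ independent linear conditions on $(\bar x_d)$. The union of these solution spaces therefore has positive codimension. This proves the claim.

**Step 2: Project and repeat.** Given a nonzero relation, choose $Y_d=gc^T$ satisfying (10). Multiply every member on the left by the projection onto $g^\perp$, and on the right by the projection onto $c^\perp$. The result is again a relation.

The kernel of this operation is $\mathcal T_{Y_d}$. So the dimension of the span is multiplied by at most $1-n/(2D)\le e^{-M/(4D)}$.

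Initially $s\le D$, so the span vanishes within $\lfloor4D\ell/M\rfloor+1$ steps. Each step lowers the rank of any matrix by at most two. ∎

Let $\mathcal G$ consist of the matrices in the open set of Lemma 3 that satisfy (X1)–(X4). Admissible families are bounded, and $P_S$ is continuous under (X2). So the infimum in (X4) is continuous in $X$. Thus $\mathcal G$ is open, and it has probability at least $1-1/D$.

## 9 Negative Curvature

This section proves Theorem 1.1. Fix $X\in\mathcal G$ and a level $W$ with $e\ne0$.

**Step 1: One point.** Suppose $e_d\ne0$. By (F1) and Hölder, $\|A(z_d)\|_*\ge\sqrt{M'}/K^5$. The matrix $\operatorname{sign}(e_d)A(z_d)$ is traceless, so its negative eigenvalues carry half of this norm.

Those of magnitude below $1/(4K^5\sqrt{M'})$ carry at most $\sqrt{M'}/(4K^5)$. Since $\|A(z_d)\|_F\le K$, Cauchy–Schwarz shows that at least $M'/(16K^{12})$ negative eigenvalues reach that magnitude.

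The trace part of the Hessian adds at most $t_d/M'\le(C_*M')^{-1/2}$ to each eigenvalue. For $C_*\ge64K^{10}$, there is therefore a subspace $\mathcal U_d$ with
$$\dim\mathcal U_d\ge\frac{M'}{16K^{12}},\qquad e_d\,u^T\nabla^2f_3(z_d)u\le-\frac{|e_d|\,\|u\|^2}{8K^5\sqrt{M'}}\quad(u\in\mathcal U_d).\tag{11}$$
On the whole space, $e_d\nabla^2f_3(z_d)\preceq2K|e_d|I$.

Now sort the points by decreasing $|e_d|$. For $1\le i\le L+1$, let $S_i$ be the first $im$ points, and let $\tau_i$ be the $(im)$-th largest $|e_d|$. Steps 2–4 cover the three possible error profiles.

**Step 2: Sparse errors ($\tau_1=0$).** Let $S$ be the support of $e$. Pick $d_0\in S$, with dual vector $v$ relative to $S$. We seek
$$V=uv^T+V'P_S,\qquad u\in\mathcal U_{d_0},\quad u\perp g_{d_0}.$$
Then $(JV)_d=0$ for $d\in S$. Also $H[V]=e_{d_0}u^T\nabla^2f_3(z_{d_0})u$, which is negative when $u\ne0$.

Define
$$\mathcal C=\Big\{c:\sum_{d\notin S}c_d\,g_d\otimes P_Sx_d=0\Big\},\qquad\phi(c)=\sum_{d\notin S}c_d\,(v\cdot x_d)\,g_d.$$
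By linear duality, some $V'$ makes $(JV)_d=0$ for all $d\notin S$ exactly when $u\perp\phi(\mathcal C)$.

Choose $c^{(1)},\dots,c^{(M')}\in\mathcal C$ whose images span $\phi(\mathcal C)$. Put $Y_d=g_d\,(c_d^{(1)},\dots,c_d^{(M')})$, a column times a row. These matrices satisfy the hypothesis of (X5), and $\sum_d(v\cdot x_d)Y_d$ has column space $\phi(\mathcal C)$. Hence
$$\dim\phi(\mathcal C)\le8D\ell/M+2.$$
By (W), $8D\ell/M+3<\dim\mathcal U_{d_0}$. So a nonzero $u$ meets all the constraints.

**Step 3: Rapidly decaying errors ($\tau_1>0$ and $\tau_{L+1}\le2^{-L}\tau_1$).** Take dual vectors relative to $S_{L+1}$, and consider
$$V=\sum_{d\in S_1}u_dv_d^T,\qquad u_d\in\mathcal U_d.$$
These directions form a space of dimension at least $r/(16K^{12})$, which exceeds $D$ for large $C_1$. Choose one with $JV=0$ and $\sum\|u_d\|^2=1$. Then $\|V\|_F^2\le mD^4\le D^5$.

The points of $S_{L+1}\setminus S_1$ contribute nothing to $H[V]$. Using (11) and $2^{-L}\le D^{-8}$,
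$$H[V]\le-\frac{\tau_1}{8K^5\sqrt{M'}}+8KD^6\tau_{L+1}\le-\frac{\tau_1}D\le-\tau_1D^{-6}\|V\|_F^2.$$

**Step 4: Spread errors ($\tau_{L+1}>2^{-L}\tau_1$).** Some $i\le L$ has $\tau_{i+1}\ge\tau_i/2$. Let $S=S_i$ and $n=M-|S|$. Let $\bar e$ be the restriction of $e$ to the complement of $S$, and put $\omega=\bar e/\|\bar e\|$.

Since $\|\bar e\|^2\ge m\tau_i^2/4$, the family $U_d=\omega_dA(z_d)$ is admissible. Work in the space of directions $V=VP_S$, and write $\bar x_d=P_Sx_d$. There,
$$\frac{H[V]}{\|\bar e\|}\le\langle V,(F+F_+)V\rangle,$$
where
$$F=\sum_dU_d\otimes\bar x_d\bar x_d^T,\qquad F_+=\sum_d\frac{|\omega_d|t_d}{M'}\,I\otimes\bar x_d\bar x_d^T.$$
The matrix $F$ is traceless, and $\|F\|_*>c_1\sqrt r$ by (X4). The matrix $F_+$ is positive semidefinite, with trace at most $4B\sqrt D$ because $W$ is level.

We next bound $\|F\|_F$. Let $F_0=(\sum_dU_d)\otimes I_n/M$. By (3), $\|F-F_0\|_F\le K\sqrt\Lambda$. Therefore $\|F_0\|_*\le\|F\|_*+K\sqrt{\Lambda nM'}$. By (F2) and $\sum|\omega_d|\le\sqrt D$,
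$$\|F_0\|_F\le\frac{K\|F_0\|_*}{\sqrt{nM'}}+K\sqrt{\frac{D\ell^3}{MM'}}.$$
The last term is at most $K$. Since $n\ge m$ and $\|F\|_*>c_1\sqrt r$, we obtain
$$\|F\|_F\le\frac{K\|F\|_*}{\sqrt{nM'}}+C\le\frac{C_3\|F\|_*}{\sqrt r},\qquad C_3=C_3(\delta,K).$$

Let $\Pi$ project onto the intersection of $\ker J$ with the negative spectral subspace of $F$. The intersection has codimension at most $D$ in that subspace. Consequently,
$$\operatorname{tr}\Pi(F+F_+)\le-\tfrac12\|F\|_*+\sqrt D\,\|F\|_F+4B\sqrt D\le-\tfrac14c_1\sqrt r.$$
The last inequality uses $r\ge C_1B^2D$, with $C_1$ large in terms of $c_1$ and $C_3$.

The rank of $\Pi$ is at most $MM'\le D^2$. So some unit $V\in\ker J$ satisfies
$$H[V]\le-\|\bar e\|D^{-2}\le-\tau_{L+1}D^{-2}\le-\tfrac12\tau_1D^{-10}.$$

In all three cases, (1) gives $\nabla^2\mathcal E[V,V]<0$. ∎

## 10 Engineering Bound

This section proves Theorem 1.2. Steps 3 and 4 give $\tau_1\le D^{10}\nu$, which is also trivially true when $\tau_1=0$. This is the first assertion. It also gives the second for $d\notin S_1$.

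For $d\in S_1$, let $v_d$ be its dual vector relative to $S_1$. Since $\nabla\mathcal E=2\sum_de_dg_dx_d^T$,
$$e_dg_d=\tfrac12(\nabla\mathcal E)v_d-\sum_{d'\notin S_1}e_{d'}(x_{d'}\cdot v_d)\,g_{d'}.$$
The right side has norm at most $D^2\gamma+2D^3\sqrt{\alpha_{\max}}\,\tau_1$. ∎

# Part II: Random Readouts and Gradient Descent

**Theorem 2 (Random Readouts Are Curved).**

*Suppose* $f_3$ is given by (2), and one of the following holds:

- **Sine:** $\sigma=\sin$ and $\Omega=\mathbb R^{M'}$.
- **General:** $\sigma$ is analytic and not affine, $\sigma''$ and $\sigma'''$ are bounded, and $\Omega=\{\|z\|\le\rho\sqrt{M'}\}$ for a fixed $\rho$.

*It follows that* there are $K,C$, depending only on $\sigma,\rho$, such that for $C\ell^3\le M'\le D$ the readout is $K$-curved on $\Omega$ with probability at least $1-1/D$.

For fixed $z$ we have $\mathbb E(\Delta f_3(z))^2\le\sup|\sigma''|^2$, so typical tilts are $O(1)$. By Theorems 1 and 2, a trap with all $z_d\in\Omega$ needs a root-mean-square tilt above every $B$ allowed by (W), or a single tilt above $\sqrt{M'/C_*}$.

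**Theorem 3 (No Suboptimal Local Minima).**

*Suppose:*

- **Widths:** (W) holds with $C_*=C_*(\delta)$ large.
- **Readout:** $f_3$ is (2) with $\sigma=\sin$, and the event of Theorem 2 holds.
- **Data:** $X\in\mathcal G$. This and the previous event together have probability at least $1-2/D$.
- **Labels:** $\sum y_d^2\le B^2D$ and $\max y_d^2\le M'/C_*$. This includes all $y\in[-B,B]^D$. The labels may depend on $X$ and $f_3$.

Let $\beta=\sup_W\|\nabla^2\mathcal E\|_{\rm op}\le D^{12}$, and let $W_{t+1}=W_t-\eta\nabla\mathcal E(W_t)$ with $0<\eta<1/\beta$.

*It follows that:*

1. **Landscape:** Both conclusions of Theorem 1 hold at every $W\in\mathbb R^{M'\times M}$. Every local minimum has zero error.
2. **Convergence:** For almost every $W_0$, either $W_t$ converges to a point of zero error or $\|W_t\|\to\infty$. If $X$ has rational entries, the second alternative does not occur.
3. **Spectral Floor:** If $X$ is rational, then for almost every permitted $y$ and almost every $W_0$,
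$$\lambda:=\inf_t\lambda_{\min}(R_t)>0,\qquad\mathcal E(W_t)\le(1-2\eta\lambda)^t\,\mathcal E(W_0).$$
4. **Polynomial Time:** Let $\epsilon,p\in(0,1)$. From any $W_0$, perturbed gradient descent finds, with probability at least $1-p$ and in $\operatorname{poly}(D,1/\epsilon,\log(1/p))$ iterations, a point where fewer than $m$ errors exceed $\epsilon$ in magnitude and $\sqrt{\alpha_d}|e_d|\le\epsilon$ for every $d$.

Because $\mathcal G$ is open, every sufficiently fine rational rounding of an $X\in\mathcal G$ also lies in $\mathcal G$.

## 11 Random Network Structures

This section proves Theorem 2. Let $\Theta=uu^T-I/M'$, with $u$ distributed as $u_k$. For a function $w(u,b)$ bounded by $\sup|\sigma''|$, define
$$A_w=N^{-1/2}\sum_k\xi_kw(u_k,b_k)\Theta_k,\qquad v^2=\mathbb Ew^2,\qquad\bar v=\max(v,M'^{-1/2}).$$
Since $\|u_k\|=1$, the choice $w=\sigma''(u\cdot z+b)$ gives $A_w=A(z)$.

**Step 1: Weak variance.** Put $\varsigma^2=\sup_{\|Y\|_F=1}\mathbb Ew^2\langle\Theta,Y\rangle^2$.

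The variable $\langle\Theta,Y\rangle$ is a degree-two polynomial in random signs, with $L^2$ norm at most $\sqrt2/M'$. By Bonami's hypercontractive inequality, its $L^p$ norm is at most $\sqrt2\,p/M'$ for $p\ge2$.

Boundedness of $w$ gives the first bound below. Hölder's inequality with exponents $\ell/(\ell-1)$ and $\ell$, together with $\bar v^{-2/\ell}\le e$, gives the second:
$$\varsigma\le C/M',\qquad\varsigma\le C\bar v\ell/M'.\tag{12}$$

**Step 2: Moments.** We have $\mathbb E\|A_w\|_F^2=(1-1/M')v^2$ and
$$\Theta^2=(1-2/M')\Theta+(1-1/M')I/M'.$$
Since $\Theta$ is traceless and $\|\mathbb Ew^2\Theta\|_F\le v\varsigma$, it follows that $\|\mathbb Ew^2\Theta^2\|_F^2\le v^2\varsigma^2+v^4/M'$.

If $v\ge M'^{-1/2}$, expansion over the signs gives
$$\mathbb E\|A_w\|_4^4\le Cv^2/N+3\|\mathbb Ew^2\Theta^2\|_F^2\le7v^4/M'.\tag{13}$$
Hölder's inequality, applied jointly to the expectation and the trace, then gives $\mathbb E\|A_w\|_*\ge v\sqrt{M'}/8$.

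**Step 3: Concentration.** We use Talagrand's inequality in the form of Massart [2000, Theorem 4]. Let $Z$ be the norm of a sum of independent centered vectors, each of norm at most $b$. Suppose every functional in the dual unit ball has variance at most $\varsigma^2$ on the sum. Then, with probability at least $1-2e^{-x}$,
$$\tfrac12\mathbb EZ-C(\varsigma\sqrt x+bx)\le Z\le2\mathbb EZ+C(\varsigma\sqrt x+bx).\tag{14}$$

This applies with $b=C/\sqrt N$ to $\|A_w\|_F$, $\|A_w\|_4$ and $\|A_w\|_*/\sqrt{M'}$, since all three norms are dominated by the Frobenius norm.

Take $x=x_0:=cM'^2/\ell^2$ with $c$ small. By (12) and $N\ge M'^6$, the deviation term is at most $\bar v/32$. So, except with probability $4e^{-x_0}$,
$$\|A_w\|_F\le3\bar v,\qquad\text{and}\qquad\frac{\|A_w\|_*}{\sqrt{M'}}\ge\frac v{32}\ \text{ if }v\ge M'^{-1/2}.\tag{15}$$
For either size of $v$, this implies
$$\|A_w\|_F\le96\|A_w\|_*/\sqrt{M'}+3/\sqrt{M'}.\tag{16}$$

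**Step 4: (F3).** The sine readout has period $2\pi\sqrt{M'}$ in each coordinate. In both cases, therefore, it suffices to consider a set of $z$ of diameter at most $CD$.

The map $A$ is $C\sqrt N$-Lipschitz. A $D^{-7}$-net $\mathcal N$ of this set has size $e^{CM'\ell}$, and $A(\mathcal N)$ is a $CD^{-2}$-net of $A(\Omega)$.

**Step 5: (F1).** For $w=\sigma''(u\cdot z+b)$ with $z\in\Omega$, the number $v$ is bounded below by a positive constant. For the sine, $v^2=1/2$. In the general case, $|u\cdot z|\le2\rho$ with probability at least $3/4$, and analyticity gives
$$\min_{|s|\le2\rho}\mathbb E_b\,\sigma''(s+b)^2>0.$$

A union bound of (15) over $\mathcal N$ now gives $\|A(z)\|_F\ge c$ on $\mathcal N$.

For the upper bound, use (13), (14) with $x=CM'\ell$, and the first bound in (12). On $\mathcal N$ this gives
$$\|A(z)\|_4\le CM'^{-1/4}+C\sqrt{\ell/M'}\le CM'^{-1/4}.$$
Both bounds extend to $\Omega$ by Step 4.

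**Step 6: (F2).** Let $q=\lfloor c'M'/\ell^3\rfloor\ge1$, with $c'$ so small that $(2|\mathcal N|)^q\le e^{x_0/2}$. Except with probability $4e^{-x_0/2}$, (16) holds for every signed average $q^{-1}\sum_{i\le q}\pm A(z_i)$ of net points.

Suppose $\sum|\mu_i|=1$. Draw $q$ indices independently with probabilities $|\mu_i|$, and attach the signs of the $\mu_i$. The resulting average has mean squared Frobenius distance at most $C/q$ from $\bar A$. Hence some signed average of net points is within $C/\sqrt q$ of $\bar A$. Applying (16) to it proves (F2).

The failure probabilities sum to at most $1/D$. ∎

## 12 Gradient Descent

This section proves Theorem 3. The sine readout and its derivatives are bounded by $\sqrt N\le D^5$. With (X1), this bounds $\mathcal E$ and its second and third derivatives by $D^{12}$, uniformly in $W$.

**Proof of Theorem 3.1.** Since $\|u_k\|=1$, we have $\Delta f_3=-f_3$. Thus
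$$\operatorname{sign}(e_d)\,\Delta f_3(z_d)=-|e_d|-\operatorname{sign}(e_d)\,y_d\le|y_d|.$$
Every $W$ is therefore level, and Theorem 1 applies. ∎

**Proof of Theorem 3.2.** Write $\mathcal E_t=\mathcal E(W_t)$. The step size gives
$$\mathcal E_t-\mathcal E_{t+1}\ge\tfrac\eta2\|\nabla\mathcal E(W_t)\|^2=\tfrac12\|\nabla\mathcal E(W_t)\|\,\|W_{t+1}-W_t\|.\tag{17}$$

For an analytic function, gradient iterates satisfying (17) either converge or tend to infinity in norm (Absil, Mahony and Andrews [2005]). A limit is a critical point.

For a $C^2$ function with $\beta$-Lipschitz gradient and $\eta<1/\beta$, the starts that converge to a critical point with a negative Hessian eigenvalue form a null set (Lee et al. [2019]). With Theorem 3.1, this proves the dichotomy.

Now suppose $QX$ is integral for a positive integer $Q$. Then $\mathcal E$ has period $2\pi Q\sqrt{M'}$ in every entry of $W$. So it is an analytic function on a compact torus.

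Let $\mathcal E_\infty=\lim\mathcal E_t$. By compactness and the Łojasiewicz inequality, there are $\vartheta\in(0,1)$ and $C'$ such that $(\mathcal E_t-\mathcal E_\infty)^\vartheta\le C'\|\nabla\mathcal E(W_t)\|$ for all large $t$.

If some $\mathcal E_t$ equals $\mathcal E_\infty$, the sequence is stationary by (17). Otherwise, (17) and concavity give
$$\|W_{t+1}-W_t\|\le\frac{2C'}{1-\vartheta}\Big[(\mathcal E_t-\mathcal E_\infty)^{1-\vartheta}-(\mathcal E_{t+1}-\mathcal E_\infty)^{1-\vartheta}\Big].$$
The path has finite length, so it converges. ∎

**Proof of Theorem 3.3.** By Sard's theorem, almost every $y$ is a regular value of $W\mapsto(f_3(Wx_d))_d$. Fix such a $y$.

By Theorem 3.2, almost every run converges to a preimage $W_\infty$ of $y$. At that point $R(W_\infty)\succ0$. In particular, the analytic function $\det R$ is not identically zero, so its zero set is null.

The gradient step is a diffeomorphism, because $\eta\beta<1$. As in the rank-preservation argument of [S], almost every run therefore avoids this zero set at all finite times.

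Thus $\lambda_{\min}(R_t)$ is a positive sequence with a positive limit, and $\lambda>0$. Finally, $\|\nabla\mathcal E\|^2=4e^TRe\ge4\lambda\mathcal E$ along the run, and (17) gives the rate. ∎

**Proof of Theorem 3.4.** Let a nonnegative function have $\beta$-Lipschitz gradient and $\beta'$-Lipschitz Hessian, and let $\epsilon'\le\beta^2/\beta'$. The perturbed gradient descent of Jin et al. [2017, Theorem 3] finds a point with $\gamma\le\epsilon'$ and $\nu\le\sqrt{\beta'\epsilon'}$, with probability at least $1-p$. It uses $\beta\mathcal E(W_0)/\epsilon'^2$ iterations, up to factors polylogarithmic in the parameters, the dimension and $1/p$.

Use $D^{12}$ for both Lipschitz constants, and take $\epsilon'=\epsilon^2D^{-52}$. Then $\gamma,\nu\le\epsilon D^{-20}$. Apply Theorem 1.2 with $\sqrt{\alpha_{\max}}\le D^5$. ∎

## 13 Discussion

**Arbitrary inputs.** Let the inputs $a_d$ have pairwise distances at least $\kappa>0$. Let $f_1$ consist of $N_1=D^9$ features $\sqrt{2/N_1}\sin(w_k\cdot a+b_k')$, followed by a matrix with independent $N(0,1/M)$ entries. Take $w_k\sim N(0,8\ell\kappa^{-2}I)$ and $b_k'$ uniform on $[-\pi,\pi]$. These are the random features of Rahimi and Recht [2007].

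The Gram matrix $\Sigma$ of the features has expected diagonal entries $1$ and expected off-diagonal entries at most $D^{-4}$. Hoeffding's inequality gives $\|\Sigma-I\|_F\le2D^{-3}$, except with exponentially small probability.

Given $\Sigma$, the rows of $X$ are independent $N(0,\Sigma/M)$. Their joint relative entropy from our model is at most $M\|\Sigma-I\|_F^2/2$. By Pinsker's inequality, the law of $X$ is within $D^{-2}$ of ours in total variation. The theorems therefore apply to every set of distinct inputs, with this wide frozen $f_1$.

**The parameter count is optimal up to logarithms.** Suppose $f_3$ is analytic, $MM'<D$, and some $W$ has all outputs in $(-B,B)$. Move $W$ slightly so that $J$ has maximal rank. The nearby outputs then form a manifold of dimension less than $D$. Choose $y$ by a small normal displacement from the current output. This makes $W$ a local minimum of positive error, with $y\in[-B,B]^D$.

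**Scope and limitations.** Only $W$ is trained, and (W) requires $M'$ to be polynomially smaller than $M$. Our readouts and data model are more specific than those of [S]. For activations other than the sine, we do not prove that gradient descent stays level. The floor $\lambda$ depends on the run, and we do not bound the precision needed to round $X$.

## 14 Open Problems

1. **A quantitative Lemma 3.** A version for approximate relations could remove the exceptional points from Theorem 3.4.
2. **Irrational representations.** Can a positive-measure set of runs escape to infinity when $X$ is not rational?
3. **Other activations.** Does gradient descent from a random start keep the tilt moderate for sigmoid or tanh readouts?

## 15 Conclusion

With Gaussian representations and the widths (W), a curved readout can trap training only where its Laplacian is large. The identity $\Delta f_3=-f_3$ excludes this for random sine readouts with bounded labels. In that model, $O(D\log^3D)$ trained weights leave no suboptimal local minimum anywhere. On finely rounded representations, gradient descent converges to zero error from almost every start.
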